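\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\argmin}{\mathop{\mathrm{argmin}}}
\newcommand{\inner}[2]{\langle{#1},{#2}\rangle}

\begin{document}

\title{A barrier-type method that generates exactly the Pareto front}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent For the multiobjective barrier method (MBM), Fukuda, Gra\~na Drummond and Raupp proved that accumulation points are Pareto optimal if the auxiliary function is strongly increasing. They asked when a family of auxiliary functions can generate the whole Pareto front. We replace strong monotonicity by a weaker condition, which is necessary and sufficient over the problems and barriers with a given approximation order. We then answer their question for nonconvex problems with continuous data. Under level boundedness and the usual interiority hypothesis, the translates of one auxiliary function produce every point of the Pareto front, and no other point. For almost every translate, the whole sequence of objective values converges, with a rate. Finally, on compact feasible sets, a continuous family of strongly increasing functions can generate the front if and only if the front is $\sigma$-compact. This can fail for three linear objectives on a convex body.\\

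\noindent\textbf{Keywords:} Barrier methods, multiobjective optimization, Pareto front, reference points, scalarization.
\end{abstract}

\section{Introduction}

Constrained problems with several criteria, common in engineering and economics, are usually solved through a parametric family of scalar problems~\cite{Mie99}. One would like every parameter to give a Pareto optimum, and every Pareto optimal value to come from some parameter. Weighted sums with positive weights have the first property but may lack the second. For max-type functions the situation is reversed. Wierzbicki~\cite{Wie86} studied this conflict: the two standard conditions that ensure these properties, strong monotonicity and order representation, are incompatible. The usual remedies are to put constraints on the objectives~\cite{WL77} or to add a lexicographic second stage~\cite{SC83}. At a Pareto optimal value, however, the added constraints have no Slater point, so a barrier cannot handle them.

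The \emph{multiobjective barrier method} (MBM) of Fukuda, Gra\~na Drummond and Raupp~\cite{FGR18} inherits this conflict. It minimizes $\Phi(f(x)+\tau_kB(x))$, where $f$ is the objective, $B$ is a vector-valued barrier, $\tau_k\downarrow0$ and $\Phi$ is a monotone auxiliary function. By their main result, \cite[Theorem~4.2]{FGR18}, accumulation points minimize $\Phi\circ f$. They are therefore weak Pareto optimal, and Pareto optimal if $\Phi$ is strongly increasing. In \cite[Section~6]{FGR18}, the authors ask for conditions under which some family of auxiliary functions generates the whole front.

In this work, we sharpen that theorem and answer the question. We leave the iteration unchanged and only require the components of the barrier to be at least one. The main observation is that the barrier itself can discard the dominated minimizers of $\Phi\circ f$. Theorem~\ref{T:crit} determines exactly which auxiliary functions guarantee Pareto optimal accumulation points. They form a strictly larger class than the strongly increasing ones. Theorem~\ref{T:front} shows that the translates of a single function of this class generate exactly the Pareto front, and that for almost every translate the objective values converge at an explicit rate. For the logarithmic and inverse barriers, with H\"older objectives and a standard constraint qualification, this function is given by a formula that does not depend on the problem. Theorem~\ref{T:strong} shows that the larger class is really needed. The minimizers of a continuous family of auxiliary functions can make up the front only if the front is $\sigma$-compact, and we give convex and smooth problems where it is not.

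Several earlier works are close to ours. Exterior penalties for vector problems are studied in~\cite{Whi84,FGR16}, and interior-point solvers are applied to parametric scalarizations in~\cite{Fli06,JGAEU23}. Our function follows the pattern of Wierzbicki's reference point functions~\cite{Wie80}, which penalize the distance to an orthant and reward points inside it. The reward we use is the Nash, or Cobb--Douglas, product; see~\cite{LSSS24}. Selecting among minimizers by rescaling a vanishing perturbation is a known principle of scalar optimization~\cite{Att96}. To obtain uniqueness from the differentiability of a value function, we use an argument familiar from optimal transport~\cite{GM96}. For weighted sums, Klemenc and Scagliotti~\cite{KS26} recently proved convergence of the objective values along minimizing sequences for almost every weight, without a rate. To our knowledge, the exact criterion, the use of a slowly varying penalty to exclude dominated limits, and the $\sigma$-compactness characterization are new.

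The paper is organized as follows. Section~\ref{sec:prob} states the problem and attaches a modulus to each barrier. Section~\ref{sec:met} presents the new auxiliary functions and the algorithm. Section~\ref{sec:conv} contains the three theorems. Examples are given in Section~\ref{sec:app}, and Section~\ref{sec:final} discusses what remains open.

\section{The multicriteria problem and the modulus of a barrier}
\label{sec:prob}

We write $\inner{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\|\cdot\|_1$ for the $1$-norm, and $e$ for the vector of ones. Inequalities $v\le u$ and $v<u$ between vectors are componentwise, and $v\lneq u$ means $v\le u$ and $v\ne u$. We put $\max u:=\max_iu_i$. The componentwise positive and negative parts of $u$ are $u^+$ and $u^-$, so that $u=u^+-u^-$.

Let $f\colon\R^n\to\R^m$ and $g\colon\R^n\to\R^p$ be continuous. We study the problem
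\begin{equation}\label{eq:prob}
\mbox{minimize } f(x)\quad\mbox{subject to}\quad x\in D:=\{x\in\R^n: g(x)\le0\},
\end{equation}
where $D^o:=\{x: g(x)<0\}$ is assumed to be nonempty. A point $x\in D$ is \emph{Pareto optimal} if no $z\in D$ has $f(z)\lneq f(x)$, and \emph{weak Pareto optimal} if no $z\in D$ has $f(z)<f(x)$. The \emph{Pareto front} $N$ is the image under $f$ of the set of Pareto optimal points.

Two hypotheses will be used.
\begin{itemize}
\item[(H)] For all $z\in D$ and $\varepsilon>0$, there is $x\in D^o$ with $f(x)<f(z)+\varepsilon e$.
\item[(L)] For all $c\in\R$, the set $\{x\in D:\max f(x)\le c\}$ is bounded.
\end{itemize}
Hypothesis (H) holds if $D$ is the closure of $D^o$. It is equivalent to the equality $\inf_{D^o}\Phi\circ f=\inf_D\Phi\circ f$ assumed in~\cite{FGR18}, taken for all auxiliary functions $\Phi$. Indeed, (H) gives the equality by monotonicity and continuity, and the choice $\Phi(u)=\max(u-f(z))$ gives the converse. Hypothesis (L) holds, for instance, if $D$ is compact.

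\begin{definition}
As in \cite{FGR18}, a \emph{barrier} is a continuous map $B\colon D^o\to\R^m_+$ such that some component of $B(z^k)$ tends to $+\infty$ whenever $\{z^k\}\subset D^o$ and $g_i(z^k)\to0$ for some $i$. We call $B$ \emph{normalized} if $B(x)\ge e$ on $D^o$.
\end{definition}

Adding $e$ normalizes any barrier. The next notion measures how well penalized values approximate feasible ones.

\begin{definition}
A \emph{modulus} is a continuous, concave, nondecreasing function $\mu\colon\R_+\to\R_+$ with $\mu(0)=0$ and $\mu(\tau)/\tau\to+\infty$ as $\tau\downarrow0$. The pair $(f,B)$ \emph{has modulus} $\mu$ if for each $z\in D$ there is $C>0$ such that, for all sufficiently small $\tau>0$,
\begin{equation}\label{eq:mod}
f(x)+\tau B(x)\le f(z)+C\mu(\tau)e\quad\mbox{for some }x\in D^o.
\end{equation}
\end{definition}

\begin{lemma}\label{L:mod}
Let $B$ be a barrier. Then $(f,B)$ has a modulus if and only if {\rm(H)} holds.
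\end{lemma}

\begin{proof}
Clearly \eqref{eq:mod} implies (H). Assume (H) and, for $j=1,2,\dots$, let $D_j:=\{z\in D:\|z\|\le j\}$. The open sets $\{z: f(x)<f(z)+e/j\}$, $x\in D^o$, cover the compact set $D_j$. A finite subcover gives $M_j\ge j$ such that each $z\in D_j$ admits $x\in D^o$ with $f(x)<f(z)+e/j$ and $B(x)\le M_je$. Define
\[
\mu(\tau):=\inf_{j\ge1}\{1/j+M_j\tau\}.
\]
This function is concave and nondecreasing, and $\mu(\tau)\to0=\mu(0)$ as $\tau\downarrow0$. Also, $\mu(\tau)\ge\min\{1/J,J\tau\}$ for every integer $J\ge1$. Hence $\mu$ is a modulus. For $\tau>0$, the infimum is attained at some $j\ge1/\mu(\tau)$. A given $z\in D$ belongs to the corresponding $D_j$ when $\tau$ is small, and then \eqref{eq:mod} holds with $C=1$.
\end{proof}

\subsection{Examples of moduli}

Let $d(x):=\min_i\{-g_i(x)\}$. We call problem~\eqref{eq:prob} \emph{regular} if there are $\alpha\in(0,1]$ and $q>0$ such that $f$ is locally $\alpha$-H\"older and, for each $z\in D$ and all small $t>0$, some point $x_t$ satisfies
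\begin{equation}\label{eq:reg}
\|x_t-z\|\le t\quad\mbox{and}\quad d(x_t)\ge t^q.
\end{equation}
If the $g_i$ are convex, we obtain \eqref{eq:reg} with $q=2$ by moving from $z$ towards a point of $D^o$. The same exponent works if $g$ is $C^1$ and satisfies the Mangasarian--Fromovitz condition on $D$: move along a unit vector $h$ with $\inner{\nabla g_i(z)}{h}<0$ for all active $i$.

\begin{example}\label{ex:log}
A barrier is of \emph{logarithmic type} if $B(x)\le c\log(2+1/d(x))\,e$ for some $c>0$. A normalized example is
\[
B(x)=\Big[1+\sum_{i=1}^p\log\Big(1-\frac1{g_i(x)}\Big)\Big]e.
\]
If $D$ is compact, another one is $[c'-\sum_i\log(-g_i(x))]e$ with $c'$ large. For a regular problem, the choice $t=\tau^{1/\alpha}$ in \eqref{eq:reg} shows that $(f,B)$ has modulus
\[
\mu_{\log}(\tau):=\tau\log(1+1/\tau).
\]
\end{example}

\begin{example}\label{ex:inv}
A barrier is of \emph{inverse type} if $B(x)\le c(1+1/d(x))\,e$ for some $c>0$. This covers the inverse barriers of \cite[Section~2.1]{FGR18}, also after normalization. For a regular problem, the choice $t=\tau^{1/(\alpha+q)}$ gives the modulus $\tau^{\alpha/(\alpha+q)}$.
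\end{example}

\section{A barrier-type method with a reference point}
\label{sec:met}

We first enlarge the class of strongly increasing functions and construct a special member of the larger class. Then we state the method.

\subsection{Auxiliary functions}

A function $\Phi\colon\R^m\to\R$ is \emph{$w$-increasing} if $v<u$ implies $\Phi(v)<\Phi(u)$, and \emph{$s$-increasing} (strongly increasing) if $v\lneq u$ implies $\Phi(v)<\Phi(u)$. An \emph{auxiliary function} is a continuous $w$-increasing function. By continuity, it satisfies $\Phi(v)\le\Phi(u)$ whenever $v\le u$.

\begin{definition}\label{D:mu}
Let $\mu$ be a modulus. An auxiliary function $\Phi$ is \emph{$\mu$-increasing} if, for all $v\lneq u$ and $C>0$, there is $\delta>0$ such that
\begin{equation}\label{eq:muinc}
\Phi\big(v+C\mu(\tau)e\big)<\Phi(y+\tau e)
\end{equation}
whenever $0<\tau<\delta$, $\|y-u\|<\delta$ and $\Phi(y)\ge\Phi(u)$.
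\end{definition}

For pairs with $\Phi(v)<\Phi(u)$, the condition follows from continuity. So an $s$-increasing auxiliary function is $\mu$-increasing for every $\mu$. Translates of a $\mu$-increasing function are also $\mu$-increasing.

Our construction needs a function of one variable that cannot distinguish $\tau$ from $\mu(\tau)$. A \emph{gauge} is a continuous concave function $\ell\colon\R_+\to\R_+$ with $\ell(0)=0$ that is $C^2$ with $\ell'>0$ on $(0,+\infty)$. It is \emph{adapted} to $\mu$ if
\begin{equation}\label{eq:adapt}
\lim_{\tau\downarrow0}\frac{\ell(C\mu(\tau))}{\ell(\tau)}=1\quad\mbox{for all }C>0.
\end{equation}

\begin{lemma}\label{L:gauge}
\begin{itemize}
\item[(a)] Every modulus has an adapted gauge.
\item[(b)] The functions
\[
\ell_1(r):=\frac1{2+\log(1+1/r)},\quad \ell_1(0):=0,\qquad \ell_2:=\ell_1\circ\ell_1
\]
are gauges adapted to $\mu_{\log}$. Moreover, $\ell_2$ is adapted to $\tau^a$ for every $a\in(0,1)$.
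\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $s_1:=1$, and choose $s_{j+1}>0$ with $s_{j+1}\le s_j/(j+1)^2$ and $j\mu(s_{j+1})\le s_j$. Put
\[
\ell(r):=\sum_{i=1}^\infty\frac1{i(i+1)}\,\frac r{r+s_i}.
\]
The series converges uniformly on $\R_+$, and its termwise derivatives converge locally uniformly on $(0,+\infty)$. So $\ell$ is a gauge. Splitting the sum at $i=j$, we get
\[
\frac1{j+1}\cdot\frac1{1+j^{-2}}\le\ell(s_j)\le\frac1j+\frac1{j^2},
\]
and hence $j\ell(s_j)\to1$. Fix $C>0$. If $s_{j+2}\le\tau\le s_{j+1}$ and $j$ is large, then $\tau\le C\mu(\tau)\le s_j$. The ratio in \eqref{eq:adapt} then lies between $1$ and $\ell(s_j)/\ell(s_{j+2})$, which tends to $1$.

(b) With $M:=2+\log(1+1/r)$, we have $1/\ell_1'(r)=r(1+r)M^2$. The derivative of this expression is $(1+2r)M^2-2M>0$. So $\ell_1$ is a gauge, and therefore $\ell_2$ is one too. The remaining claims follow from $\ell_1(r)\sim1/\log(1/r)$ and $\ell_2(r)\sim1/\log\log(1/r)$ as $r\downarrow0$.
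\end{proof}

Let $\phi(t):=\exp(t)-1$ for $t\le0$ and $\phi(t):=t$ for $t\ge0$. Given a gauge $\ell$, we define
\begin{equation}\label{eq:Psi}
\Psi(u):=\ell(\|u^+\|)\,E(u)-\prod_{i=1}^mu_i^-,\qquad E(u):=\exp\Big(\sum_{i=1}^m\phi(u_i)\Big).
\end{equation}
The factor $E$ is positive and $s$-increasing. For $m\ge2$, the function $\Psi$ is not $s$-increasing, because it vanishes on the boundary of $-\R^m_+$.

\begin{lemma}\label{L:Psi}
\begin{itemize}
\item[(a)] $\Psi$ is an auxiliary function, $\Psi(u)$ has the sign of $\max u$, and $\Psi(u)\to+\infty$ as $\max u\to+\infty$.
\item[(b)] If $\ell$ is adapted to $\mu$, then $\Psi$ is $\mu$-increasing.
\item[(c)] On $G:=\{u:\max u\ne0\}$, the function $\Psi$ has a locally Lipschitz gradient. There is a locally Lipschitz map $T$, defined on an open subset of $\R^m$, such that
\[
T\big(\nabla\Psi(u)/\Psi(u)\big)=u\quad\mbox{for all }u\in G.
\]
\end{itemize}
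\end{lemma}

\begin{proof}
(a) Continuity and the claim on the sign are immediate. Let $v\lneq u$. If $\max u>0$, then $\Psi(v)\le\ell(\|u^+\|)E(v)<\Psi(u)$. If $\max u<0$, then $\prod_iv_i^->\prod_iu_i^-$. If $\max v<0=\max u$, then $\Psi(v)<0=\Psi(u)$. Thus
\begin{equation}\label{eq:ties}
v\lneq u\quad\Rightarrow\quad\Psi(v)<\Psi(u)\ \mbox{ or }\ \max v=\max u=0.
\end{equation}
In particular, $\Psi$ is $w$-increasing. Finally, $\Psi(u)\ge\ell(1)\exp(\max u-m)$ when $\max u\ge1$.

(b) By \eqref{eq:ties}, we need only consider $v\lneq u$ with $\max v=\max u=0$. If $\Psi(y)\ge\Psi(u)=0$, then $\max y\ge0$, and so $\max(y+\tau e)\ge\tau$. Using this and $v\le0$, we obtain
\[
\frac{\Psi(y+\tau e)}{\ell(\tau)}\ge E(y),\qquad
\frac{\Psi(v+C\mu(\tau)e)}{\ell(\tau)}\le\frac{\ell(\sqrt m\,C\mu(\tau))}{\ell(\tau)}\,E\big(v+C\mu(\tau)e\big).
\]
As $\tau\downarrow0$ and $y\to u$, the right-hand sides tend to $E(u)$ and $E(v)$, respectively. Since $E(v)<E(u)$, inequality \eqref{eq:muinc} follows.

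(c) Write $\xi:=\nabla\Psi(u)/\Psi(u)$. Where $\max u<0$, the function $\Psi$ is a polynomial and $\xi_i=1/u_i$. So we set $T_i(\xi):=1/\xi_i$ for $\xi<0$.

Where $\max u>0$, we have $\Psi(u)=\ell(r)E(u)$ with $r:=\|u^+\|>0$, and
\[
\xi_i=\exp(-u_i^-)+\lambda(r)\,u_i^+/r,\qquad\lambda:=\ell'/\ell.
\]
Hence $\nabla\Psi$ is locally Lipschitz there, and $\xi>0$. Since $\lambda'=\ell''/\ell-\lambda^2<0$, the function $\lambda$ is a $C^1$ diffeomorphism of $(0,+\infty)$ onto an open interval $I\subset(0,+\infty)$. We have $(\xi-e)^+=\lambda(r)u^+/r$, and therefore
\[
u^+=\lambda^{-1}\big(\|(\xi-e)^+\|\big)\frac{(\xi-e)^+}{\|(\xi-e)^+\|},\qquad u_i^-=-\log\min\{\xi_i,1\}.
\]
These formulas define $T(\xi):=u^+-u^-$ as a locally Lipschitz map on the open set $\{\xi>0:\|(\xi-e)^+\|\in I\}$.
\end{proof}

\subsection{The algorithm}

The iteration below is the one introduced in~\cite{FGR18}.

\begin{algorithm}[MBM]
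Choose a normalized barrier $B$, an auxiliary function $\Phi$ and positive numbers $\tau_k$ decreasing strictly to zero. For $k=1,2,\dots$, compute
\begin{equation}\label{eq:sub}
x^k\in\argmin_{x\in D^o}\Phi\big(f(x)+\tau_kB(x)\big).
\end{equation}
For a \emph{reference point} $\omega\in\R^m$, we denote by MBM$(\omega)$ the method with $\Phi=\Psi(\cdot-\omega)$.
\end{algorithm}

Some comments are in order.
\begin{enumerate}[leftmargin=*]
\item The reference point need not be attainable. No constraint is added to the problem, and the auxiliary function stays fixed during the run.
\item If $\omega$ is a weak Pareto optimal value, all feasible $x$ with $f(x)\le\omega$ minimize $\Psi(f(\cdot)-\omega)$, whether they are dominated or not. In this case \cite[Theorem~4.2]{FGR18} gives only weak Pareto optimality. We will see that the barrier term breaks the tie in favor of Pareto optima.
\item Suppose that no feasible $x$ has $f(x)<\omega$, as happens when $\omega\in N$. Then $f(x)+\tau_kB(x)-\omega\in G$ for all $x\in D^o$, so the subproblems of MBM$(\omega)$ are $C^1$ whenever $f$ and $B$ are.
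\item The function $\Psi$ is not convex. Corollary~\ref{C:limits} shows that this cannot be avoided once we leave the $s$-increasing class.
\end{enumerate}

\section{Convergence analysis}
\label{sec:conv}

We start with the basic properties of the iterates. Item (b) below is the conclusion of \cite[Theorem~4.2]{FGR18}, which has a short proof in our setting.

\begin{lemma}\label{L:basic}
Let $B$ be a normalized barrier such that $(f,B)$ has modulus $\mu$, and consider MBM with an auxiliary function $\Phi$.
\begin{itemize}
\item[(a)] For each $z\in D$ there is $C>0$ such that any generated sequence satisfies, for large $k$,
\[
\Phi(f(x^k))\le\Phi(f(x^k)+\tau_ke)\le\Phi\big(f(z)+C\mu(\tau_k)e\big).
\]
\item[(b)] Every accumulation point of $\{x^k\}$ minimizes $\Phi\circ f$ on $D$.
\item[(c)] If {\rm(L)} holds and $\Phi(u)\to+\infty$ as $\max u\to+\infty$, then the iterates exist and form a bounded sequence.
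\end{itemize}
\end{lemma}

\begin{proof}
Item (a) follows from $B\ge e$, \eqref{eq:sub}, \eqref{eq:mod} and monotonicity. Since $D$ is closed, taking limits in (a) along a convergent subsequence gives (b).

For (c), let $S\subset D^o$ be a nonempty sublevel set of the objective in \eqref{eq:sub}. On $S$, the function $\max(f+\tau_kB)$ is bounded above. So $S$ is bounded, by (L). Hence $f$, and then $B$, is bounded on $S$. By the barrier property, the closure of $S$ lies in $D^o$. Thus $S$ is compact and $x^k$ exists. By (a), $\Phi(f(x^k))$ is bounded above, so $\{x^k\}$ is bounded, again by (L).
\end{proof}

We now characterize the auxiliary functions for which MBM always yields Pareto optima.

\begin{theorem}\label{T:crit}
Let $\mu$ be a modulus and $\Phi\colon\R^m\to\R$ an auxiliary function. The following statements are equivalent.
\begin{itemize}
\item[(a)] $\Phi$ is $\mu$-increasing.
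\item[(b)] For every problem \eqref{eq:prob} with $m$ objectives and every normalized barrier $B$ such that $(f,B)$ has modulus $\mu$, all accumulation points of all sequences generated by MBM with $\Phi$ are Pareto optimal.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (a). Let $x^{k_j}\to\bar x$, and suppose that $v:=f(z)\lneq u:=f(\bar x)$ for some $z\in D$. Take $C$ from Lemma~\ref{L:basic}(a). By Lemma~\ref{L:basic}(b), $\Phi(f(x^{k_j}))\ge\Phi(u)$ for all $j$. So, for large $j$, inequality \eqref{eq:muinc} holds with $y=f(x^{k_j})$ and $\tau=\tau_{k_j}$. This contradicts Lemma~\ref{L:basic}(a), and (b) follows.

Now assume that (a) fails. We construct a problem on a compact interval for which the iterates converge to a dominated point. There are $v\lneq u$, $C>0$, $y^k\to u$ and positive numbers $\sigma_k$ decreasing strictly to zero such that
\[
\Phi(y^k)\ge\Phi(u),\qquad\Phi(y^k+\sigma_ke)\le\Phi\big(v+C\mu(\sigma_k)e\big).
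\]
In the limit, we get $\Phi(u)\le\Phi(v)$, so $\Phi(u)=\Phi(v)$. Put $\tau_k:=\sigma_k/2$, $a^k:=y^k+\tau_ke$ and $A:=3C$. Concavity gives $\mu(\sigma_k)\le2\mu(\tau_k)$, and hence
\begin{equation}\label{eq:bad}
\Phi(a^k)>\Phi(u),\qquad\Phi(a^k+\tau_ke)<\Phi\big(v+A\mu(\tau_k)e\big),\qquad k\ge1.
\end{equation}
After discarding finitely many terms, we may assume that $A\mu(\tau_1)\le1$.

Let $a^0:=v+e$ and $t_k:=2-2^{-k}$ for $k\ge0$. We define a curve $c\colon[0,2]\to\R^m$ as follows. On $[0,1]$, let $c(t):=v+te$. On $[t_k,t_{k+1}]$, let $c$ follow the segment from $a^k$ to the componentwise maximum of $a^k$ and $a^{k+1}$, and then the segment from there to $a^{k+1}$. Finally, let $c(2):=u$. The curve is continuous because $a^k\to u$. Each point $c(t)$ with $1\le t<2$ satisfies $c(t)\ge a^k$ for some $k\ge0$. Thus
\begin{equation}\label{eq:curve}
\Phi(c(t))>\Phi(u)\quad\mbox{for }0<t<2.
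\end{equation}

For $t>0$, define
\[
b(t):=\max\Big\{1,\ \sup_{0<\sigma\le\tau_1}\frac{A\mu(\sigma)-t}{\sigma}\Big\}.
\]
This function is finite, since the quotient is negative for small $\sigma$. It is convex, and hence continuous. It equals $1$ for $t\ge1$, and it tends to $+\infty$ as $t\downarrow0$, since $\mu(\sigma)/\sigma$ is unbounded. Moreover, for all $t,\tau>0$ and $k\ge1$,
\begin{equation}\label{eq:b}
t+\tau_kb(t)\ge A\mu(\tau_k),\qquad b(A\mu(\tau))\le\max\{1,A\mu(\tau)/\tau\}.
\end{equation}
The first inequality is the choice $\sigma=\tau_k$. For the second, the quotient is nonpositive if $\sigma\le\tau$, and it is at most $A\mu(\sigma)/\sigma\le A\mu(\tau)/\tau$ if $\sigma>\tau$.

Take $n=p=1$ and
\[
g(x):=|x|-2,\qquad f(x):=c\big((2-|x|)^+\big),\qquad B(x):=b(2-|x|)\,e.
\]
Then $B$ is a normalized barrier, and $(f,B)$ has modulus $\mu$. Indeed, for $z\in D^o$ we take $x=z$ in \eqref{eq:mod}. For $z=\pm2$ we take $2-|x|=A\mu(\tau)$, and \eqref{eq:b} gives $f(x)+\tau B(x)\le v+2A\mu(\tau)e$ for small $\tau$.

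If $1\le|x|<2$, the objective of the $k$th subproblem is at least $\Phi(v+A\mu(\tau_k)e)$, by \eqref{eq:b}. At $x=2^{-k}$ it equals $\Phi(a^k+\tau_ke)$, which is smaller, by \eqref{eq:bad}. Therefore the iterates exist and lie in $[-1,1]$. By Lemma~\ref{L:basic}(b) and \eqref{eq:curve}, they converge to $0$. Since $f(2)=v\lneq u=f(0)$, statement (b) fails.
\end{proof}

The criterion reduces to the hypothesis of \cite{FGR18} in two situations: when $\Phi$ is quasiconvex, and when nothing is known about the modulus.

\begin{corollary}\label{C:limits}
Let $\Phi$ be an auxiliary function that is not $s$-increasing. Then statement {\rm(b)} of Theorem~\ref{T:crit} fails for some modulus. If $\Phi$ is quasiconvex, it fails for every modulus.
\end{corollary}

\begin{proof}
Take $v\lneq u$ with $\Phi(v)=\Phi(u)$. Choose $\sigma_j\downarrow0$ with $\Phi(u+\sigma_je)\le\Phi(v+e/j)$. The modulus
\[
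\mu(\tau):=\sqrt\tau+\sum_{i=1}^\infty\frac{\min\{1,\tau/\sigma_i\}}{i(i+1)}
\]
satisfies $\mu(\sigma_j)\ge1/j$. So \eqref{eq:muinc} fails for $C=1$, $y=u$ and $\tau=\sigma_j$.

Now let $\Phi$ be quasiconvex, let $\mu$ be any modulus, and put $\hat u:=(u+v)/2$. For small $\tau$ we have $\tau\le\mu(\tau)/2$, so
\[
\Phi(\hat u+\tau e)\le\Phi\big(\tfrac12u+\tfrac12(v+\mu(\tau)e)\big)\le\Phi(v+\mu(\tau)e).
\]
Hence Definition~\ref{D:mu} fails for the pair $v\lneq\hat u$.
\end{proof}

\subsection{Generation of the Pareto front}

We say that a family of auxiliary functions \emph{generates the front} if the values of $f$ at the accumulation points of the corresponding MBM sequences form exactly the set $N$. In the next theorem, $\mu$ and $\ell$ always exist, by Lemmas~\ref{L:mod} and~\ref{L:gauge}. They depend neither on $\omega$ nor on $\{\tau_k\}$.

\begin{theorem}\label{T:front}
Assume {\rm(H)} and {\rm(L)}, and let $B$ be any normalized barrier. Let $\mu$ be a modulus of $(f,B)$, and define $\Psi$ by \eqref{eq:Psi} with a gauge $\ell$ adapted to $\mu$. The following statements hold for every parameter sequence $\{\tau_k\}$ and every choice of the iterates.
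\begin{itemize}
\item[(a)] For every $\omega\in\R^m$, the iterates of {\rm MBM}$(\omega)$ exist and are bounded, and all their accumulation points are Pareto optimal.
\item[(b)] For every $\omega\in N$, we have $f(x^k)\to\omega$. Hence $\{\Psi(\cdot-\omega)\}_{\omega\in\R^m}$ generates the front.
\item[(c)] If $\omega^j\to\omega\in N$ and $\bar x^j$ is an accumulation point of {\rm MBM}$(\omega^j)$, then $f(\bar x^j)\to\omega$.
\item[(d)] For Lebesgue almost every $\omega\in\R^m$, there is $\pi(\omega)\in N$ such that
\[
\|f(x^k)-\pi(\omega)\|=O\big(\sqrt{\mu(\tau_k)}\big).
\]
The exceptional set and the map $\pi$ depend only on $f$, $D$ and $\ell$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Combine Lemma~\ref{L:Psi}(a),(b), Lemma~\ref{L:basic}(c) and Theorem~\ref{T:crit}.

(b) By Lemma~\ref{L:basic}(b), every accumulation point $\bar x$ satisfies $\Psi(f(\bar x)-\omega)\le\Psi(0)=0$. Thus $f(\bar x)\le\omega$, and equality holds because $\omega\in N$. As $\{x^k\}$ is bounded, $f(x^k)\to\omega$.

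(c) We have $\Psi(f(\bar x^j)-\omega^j)\le\Psi(\omega-\omega^j)\to0$. By (L) and Lemma~\ref{L:Psi}(a), $\{\bar x^j\}$ is bounded. Each of its accumulation points $x$ satisfies $\Psi(f(x)-\omega)\le0$, and so $f(x)=\omega$.

(d) Let $Y:=f(D)$ and $V(\omega):=\min_{y\in Y}\Psi(y-\omega)$. By (L) and Lemma~\ref{L:Psi}(a), for $\omega$ in a bounded set the minimization can be restricted to a fixed compact subset of $Y$. Hence $V$ is well defined and continuous. Since $t\mapsto V(\omega+te)$ is strictly decreasing, the closed set $\{V=0\}$ meets each line parallel to $e$ at most once. By Fubini's theorem, it has measure zero.

Take $\omega^0$ with $V(\omega^0)\ne0$, and consider the compact set
\[
K:=\big\{y\in Y:\Psi(y-\omega^0)\le V(\omega^0)+\tfrac12|V(\omega^0)|\big\}.
\]
Since $\Psi$ does not vanish on $K-\omega^0$, this set is contained in $G$. Choose a closed ball $W$ centered at $\omega^0$ so small that $K-W\subset G$ and $V(\omega)=\min_{y\in K}\Psi(y-\omega)$ on $W$. The latter is possible because minimizers $y^j$ for $\omega^j\to\omega^0$ are bounded and satisfy $\Psi(y^j-\omega^0)\to V(\omega^0)$. By Lemma~\ref{L:Psi}(c), $\nabla\Psi$ has a Lipschitz constant $L$ on the compact set $K-W$. Therefore $V-\frac L2\|\cdot\|^2$ is concave on $W$, as a minimum of concave functions.

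Alexandrov's theorem \cite[Section~6.4]{EG92} states that a concave function on an open convex set has a second-order Taylor expansion almost everywhere. The interiors of countably many balls $W$ cover $\{V\neq0\}$. So, for almost every $\omega\in\R^m$, we have $V(\omega)\ne0$ and $V$ has such an expansion at $\omega$.

Fix such an $\omega$, and let $K$, $W$ and $L$ correspond to $\omega^0=\omega$. After increasing $L$, there are $\zeta\in\R^m$ and $\rho>0$ such that, for $\|h\|\le\rho$, we have $\omega+h\in W$ and
\[
V(\omega+h)\ge V(\omega)+\inner{\zeta}{h}-\tfrac L2\|h\|^2.
\]
For $y\in Y$, put $\varepsilon(y):=\Psi(y-\omega)-V(\omega)\ge0$. If $y\in K$, then
\[
V(\omega+h)\le\Psi(y-\omega-h)\le V(\omega)+\varepsilon(y)-\inner{\nabla\Psi(y-\omega)}{h}+\tfrac L2\|h\|^2.
\]
We combine these inequalities and maximize over $\|h\|=s$. This gives $\|\zeta+\nabla\Psi(y-\omega)\|\le\varepsilon(y)/s+Ls$ for $0<s\le\rho$. Consequently,
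\begin{equation}\label{eq:grad}
\|\zeta+\nabla\Psi(y-\omega)\|\le(1+L)\sqrt{\varepsilon(y)}\quad\mbox{if }y\in K\mbox{ and }\varepsilon(y)\le\rho^2.
\end{equation}
By \eqref{eq:grad} and Lemma~\ref{L:Psi}(c), the only minimizer of $\Psi(\cdot-\omega)$ on $Y$ is
\[
\pi(\omega):=\omega+T\big(-\zeta/V(\omega)\big).
\]
Apply Lemma~\ref{L:basic}(a) to a point $z\in D$ with $f(z)=\pi(\omega)$. Since $\Psi$ is Lipschitz near $\pi(\omega)-\omega\in G$, we get $\varepsilon(f(x^k))=O(\mu(\tau_k))$. In particular, $f(x^k)\in K$ for large $k$, and \eqref{eq:grad} yields
\[
\frac{\nabla\Psi(f(x^k)-\omega)}{\Psi(f(x^k)-\omega)}=-\frac{\zeta}{V(\omega)}+O\big(\sqrt{\mu(\tau_k)}\big).
\]
Applying the locally Lipschitz map $T$, we obtain the stated rate. By (a), $\pi(\omega)\in N$.
\end{proof}

By item (c), one does not need to know points of $N$ in advance: any dense sequence of reference points yields a dense subset of the front. For the standard barriers, the auxiliary function does not depend on the problem either.

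\begin{corollary}\label{C:reg}
Let problem \eqref{eq:prob} be regular and satisfy {\rm(L)}, and let $B$ be normalized.
\begin{itemize}
\item[(a)] If $B$ is of logarithmic or inverse type, Theorem~\ref{T:front} holds with $\ell=\ell_2$.
\item[(b)] If $B$ is of logarithmic type, it also holds with $\ell=\ell_1$, and the rate in {\rm(d)} is $O(\sqrt{\tau_k\log(1/\tau_k)})$. With this gauge, for every $\omega\in N$ and $\varepsilon\in(0,1)$,
\[
f(x^k)\le\omega+\tau_k^{1-\varepsilon}e\quad\mbox{for all large }k.
\]
\end{itemize}
\end{corollary}

\begin{proof}
In view of Examples~\ref{ex:log} and~\ref{ex:inv} and Lemmas~\ref{L:mod} and~\ref{L:gauge}(b), only the last inequality needs a proof. Let $u^k:=f(x^k)-\omega$. Then $u^k\to0$, and $\max u^k\ge0$ because $\omega\in N$. Lemma~\ref{L:basic}(a) with $f(z)=\omega$ gives, for large $k$,
\[
\ell_1(\|(u^k)^+\|)E(u^k)\le\ell_1\big(\sqrt m\,C\mu_{\log}(\tau_k)\big)E\big(C\mu_{\log}(\tau_k)e\big).
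\]
Hence $\limsup_k\ell_1(\|(u^k)^+\|)/\ell_1(\tau_k)\le1$. On the other hand, $\ell_1(\tau_k^{1-\varepsilon})/\ell_1(\tau_k)\to1/(1-\varepsilon)>1$. Thus $\|(u^k)^+\|<\tau_k^{1-\varepsilon}$ for large $k$.
\end{proof}

\subsection{Generation by strongly increasing functions}

We now determine when $s$-increasing functions are enough. A family $\{\Phi_\omega\}_{\omega\in\Omega}$ is called \emph{continuous} if $(\omega,u)\mapsto\Phi_\omega(u)$ is continuous and $\Omega$ is a $\sigma$-compact metric space, that is, a countable union of compact sets. For instance, $\Omega$ may be any open or closed subset of a Euclidean space of any dimension. The family in Theorem~\ref{T:front} is continuous.

\begin{theorem}\label{T:strong}
Let $D$ be compact, assume {\rm(H)}, and let $B$ be a normalized barrier. With $Y:=f(D)$, the following statements are equivalent.
\begin{itemize}
\item[(a)] Some continuous family of $s$-increasing functions generates the front.
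\item[(b)] Some continuous family of auxiliary functions satisfies
\[
\bigcup_{\omega\in\Omega}\argmin_{y\in Y}\Phi_\omega(y)=N.
\]
\item[(c)] The front $N$ is $\sigma$-compact.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (a). The minimizers on $Y$ of an $s$-increasing function belong to $N$. By Lemma~\ref{L:basic}(b), each point of $N$ minimizes some member of the family. So (b) holds.

Assume (b). The set of pairs $(\omega,y)\in\Omega\times Y$ with $\Phi_\omega(y)\le\Phi_\omega(y')$ for all $y'\in Y$ is closed in a $\sigma$-compact space. Hence it is $\sigma$-compact, and so is its projection $N$.

Assume (c). As $D$ is compact, $N\ne\emptyset$, and we can write $N=\bigcup_{j\ge1}N_j$ with $N_j$ nonempty and compact. For $s\ge0$, let
\[
\kappa_j(s):=\min_{y\in Y,\ \omega\in N_j}\Big\{\|(y-\omega)^+\|_1+\big(s-\|(y-\omega)^-\|_1\big)^+\Big\}.
\]
This function is nondecreasing and $1$-Lipschitz. It is positive for $s>0$, since a zero value would give $y\lneq\omega$ with $y\in Y$ and $\omega\in N$. So $\theta_j(s):=\min\{1,\kappa_j(s)\}\,s/(1+s)$ is continuous, bounded and strictly increasing on $\R_+$. It follows that
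\[
\Theta_j(u):=\|u^+\|_1-\theta_j(\|u^-\|_1)
\]
is continuous and $s$-increasing, and tends to $+\infty$ as $\max u\to+\infty$.

Let $\omega\in N_j$, $y\in Y\setminus\{\omega\}$ and $u:=y-\omega$. Then $\|u^+\|_1>0$ and $\kappa_j(\|u^-\|_1)\le\|u^+\|_1$, so $\Theta_j(u)>0=\Theta_j(0)$. Thus $\omega$ is the only minimizer of $\Theta_j(\cdot-\omega)$ on $Y$. By Lemma~\ref{L:basic}(b),(c), MBM with this function gives $f(x^k)\to\omega$. Define $\Theta_t$ for real $t\ge1$ by linear interpolation between consecutive integers. The functions $\Theta_t(\cdot-\omega)$, $(\omega,t)\in\R^m\times[1,+\infty)$, form a continuous family of $s$-increasing functions. All their accumulation points are Pareto optimal, by Lemma~\ref{L:basic}(b), so the family generates the front.
\end{proof}

\section{Applications}
\label{sec:app}

Our first example compares $\Psi$ with the max-type functions used in \cite[Section~5]{FGR18}. The two have the same minimizers on the problem below, but they lead to different limits.

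\begin{example}\label{ex:square}
Let $D=[0,1]^2$, described by its four affine constraints, and let $f(x)=x$. The origin is the only Pareto optimum. Take $B=be$, where
\[
b(x):=1-\sum_{i=1}^2\log\big(x_i(1-x_i)\big),
\]
and let $\omega=(0,1)$. Both $\max(f(\cdot)-\omega)$ and $\Psi(f(\cdot)-\omega)$ have $\{0\}\times[0,1]$ as their set of minimizers on $D$. With the first function, MBM minimizes $x_1+\tau_kb(x)$ and converges to the dominated point $(0,1/2)$. With the second one and $\ell=\ell_1$, it converges to the origin, by Corollary~\ref{C:reg}.

The question in \cite{FGR18} also covers the weak Pareto front. This example shows that, for a fixed barrier, varying the auxiliary function does not generate that front in general. Indeed, if $x\in D^o$, $x_2>1/2$ and $x':=(x_1,1/2)$, then $f(x')+\tau B(x')<f(x)+\tau B(x)$ for all $\tau>0$. So $x^k_2\le1/2$ for every auxiliary function, and no weak Pareto value $(0,s)$ with $s>1/2$ is ever reached.
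\end{example}

The next two problems are regular, with $D$ compact. By Corollary~\ref{C:reg}, a normalized logarithmic barrier and the translates of $\Psi$, with $\ell=\ell_1$, generate their fronts. We show that these fronts are not $\sigma$-compact. By Theorem~\ref{T:strong}, no continuous family of $s$-increasing functions generates them, even a family designed for the problem.

\begin{example}[Linear objectives on a convex body]
We adapt the familiar construction of a convex body in $\R^3$ whose extreme points do not form a closed set. Let $\Delta\subset\R^2$ be the closed unit disk and $\gamma(s):=(-\cos s,-\sin s)$. Let $q_1,q_2,\dots$ enumerate the rationals in $[1/2,1]$. Take $f(x)=x$ and
\[
D:=\mathrm{conv}\Big(\big(\Delta\times[0,1]\big)\cup\big\{(\gamma(q_j),-1/j):j\ge1\big\}\Big).
\]
The generating set is compact, so $D$ is a compact convex set with nonempty interior. It is described by one convex constraint: let $g+1$ be the Minkowski functional of $D$ with respect to an interior point.

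Let $s\in[1/2,1]$, and let $x\in D$ satisfy $x\le(\gamma(s),0)$. Since $(x_1,x_2)\in\Delta$ and $\gamma(s)$ is a unit vector with negative components, $(x_1,x_2)=\gamma(s)$. As $\gamma(s)$ is an extreme point of $\Delta$, the point $x$ is a convex combination of generators whose first two coordinates equal $\gamma(s)$. It follows that $(\gamma(s),0)\in N$ if and only if $s$ is irrational. If $N$ were $\sigma$-compact, the irrationals of $[1/2,1]$ would be a countable union of closed sets, contrary to Baire's theorem.
\end{example}

\begin{example}[Two smooth objectives on an interval]
Let $D=[0,1]$, with $g(t)=(-t,t-1)$, and let $\mathcal C$ be the Cantor set. Let $U$ be the union of the open left halves of the components of $[0,1]\setminus\mathcal C$. Choose a $C^\infty$ function $\chi\ge0$ that is positive exactly on $U$, and set
\[
f(t):=\Big(t,\ -\int_0^t\chi(s)\,ds\Big).
\]
The point $0$ is Pareto optimal. A point $t\in(0,1]$ is Pareto optimal if and only if $U$ meets $(s,t)$ for every $s<t$. For $t\in\mathcal C$, this fails exactly at the right endpoints of the components of $[0,1]\setminus\mathcal C$. So $\mathcal C\cap f^{-1}(N)$ is the complement in $\mathcal C$ of a countable dense subset. Since $\mathcal C$ has no isolated points, Baire's theorem shows that this complement is not a countable union of closed sets. Hence $N$ is not $\sigma$-compact.
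\end{example}

\section{Final remarks}
\label{sec:final}

We have identified the exact monotonicity condition under which the multiobjective barrier method yields Pareto optima. It admits a function whose translates generate the Pareto front, even on problems where no continuous family of strongly increasing functions does.

Some limitations remain. As in \cite[Theorem~4.2]{FGR18}, the iterates are exact global minimizers of the subproblems. We make no claim about the cost of computing them, and the steepness of $\Psi$ near its zero level deserves a numerical study. Full convergence is proved for the objective values; it extends to the iterates when the limit value has a single feasible preimage. For a null set of reference points outside $N$, we know only that the iterates are bounded and that their accumulation points are Pareto optimal. Finally, it would be interesting to find analogues of Theorem~\ref{T:crit} for exterior penalties and for variable orders.

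\end{document}
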